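# Every Cumulant Counts: How the Design Sets the Cost of Dimension-free Coefficient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In noisy linear regression with i.i.d. non-Gaussian covariates, sparsity can be tested with a number of samples that does not depend on the dimension (Chen, De and Servedio, 2020). We determine this number for every non-Gaussian sub-Gaussian design, up to logarithmic factors in the exponent. We do the same for two harder tasks: estimating the distance to sparsity and estimating all sorted coefficient magnitudes. One quantity governs the three problems, namely the harmonic sum of the orders at which the design has a non-negligible even cumulant. If these orders have logarithmic density $\beta$, then the optimal error for the sorted magnitudes from $n$ samples is $(\log n)^{-1/2-\beta+o(1)}$, and testing $k$-sparsity takes $\exp(k^{1/(1+2\beta)+o(1)})$ samples. The testing exponents that occur are exactly the numbers in $[1/3,1)$. We also show that a unit-variance variable bounded by $B$ has a large cumulant among any $O(B^2)$ consecutive orders. This is optimal, and it answers a question of Chen, De and Servedio.

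## 1 Introduction

Recovering a sparse vector of regression coefficients requires a sample size that grows with the ambient dimension, because the relevant coordinates must be located (Candès et al., 2006). Many questions about the coefficients do not involve their locations. Before fitting a model, one may want to know how large the tenth largest coefficient is, or how much signal is lost by keeping only $k$ features. Such questions resemble the estimation of a histogram (Valiant and Valiant, 2011) or a covariance spectrum (Kong and Valiant, 2017), which can be much cheaper than learning the underlying object.

We study them in the model
$$
y=\langle w,\mathbf x\rangle+\eta,\qquad \mathbf x\sim X^{\otimes d},\qquad \|w\|_2\le1. \tag{1}
$$
The *design* $X$ is a real random variable with mean zero and variance one. The noise $\eta$ is independent of $\mathbf x$, and the laws of $X$ and $\eta$ are known. Since cumulants are additive,
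$$
\kappa_{2j}(y)=\kappa_{2j}(\eta)+\kappa_{2j}(X)\,p_j(w),\qquad p_j(w)=\sum_i w_i^{2j}. \tag{2}
$$
Each non-zero even cumulant of the design therefore reveals one power sum of the coefficients. A non-Gaussian variable has infinitely many non-zero cumulants (Marcinkiewicz, 1939). Chen et al. (2020) used this to test $k$-sparsity with a sample size independent of $d$, and they proved that no such test exists for the Gaussian design.

Their sample size for bounded designs is a tower of height $O(k)$. When the first $k+1$ even cumulants are all noticeably non-zero, they obtain roughly $(k/\varepsilon)^{O(k)}$. They asked for the true sample complexity, and for better bounds on the gaps between non-zero cumulants, which cause the tower (Chen et al., 2020, Section 2.5). Bao et al. (2025) characterized when dimension-free testing is possible for low-degree polynomials, but did not determine its cost. These works leave open which property of a design controls the difficulty of the problem.

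We identify this property and prove the following results.

- In Section 3, we give a lower bound for every design in terms of its *resolution*, an explicit function of its even cumulants.
- In Section 4, we show that one estimator attains this resolution up to logarithmic factors. It recovers all sorted coefficient magnitudes, and the distance to $k$-sparsity for every $k$ at once. The resulting characterization is Theorem 4.2.
- In Section 5, we prove an optimal bound on gaps between cumulants, which shows that the characterization covers every non-Gaussian sub-Gaussian design. We then determine the possible exponents. All finitely supported designs have testing exponent $1/3$, while other sub-Gaussian designs realize every exponent in $(1/3,1)$.

Our results concern sample size. We make no claim about running time.

**Notation.** We write $w^\downarrow_1\ge w^\downarrow_2\ge\cdots$ for the magnitudes $|w_i|$ in decreasing order, padded with zeros. The distance from $w$ to the $k$-sparse vectors is $t_k(w)=(\sum_{i>k}(w_i^\downarrow)^2)^{1/2}$. The letters $c,C$ denote positive constants that depend only on the laws of $X$ and $\eta$ and may change between occurrences.

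## 2 Dimension-free estimation and the resolution of a design

Throughout, $X$ and $\eta$ are sub-exponential: $\mathbb Ee^{|X|/K}\le2$ and $\mathbb Ee^{|\eta|/K}\le2$ for some $K$. We first define the three tasks.

**Definition 2.1 (Dimension-free sample complexities).** Each quantity below is the least $n$ such that, in every dimension $d$, some algorithm given $n$ independent samples from (1) succeeds with probability at least $9/10$ for every $w$.

- $n_{\rm sort}(\delta)$: estimate the sequence $w^\downarrow$ within $\delta$ in the supremum norm.
- $n_{\rm dist}(k,\varepsilon)$: estimate $t_k(w)$ within $\varepsilon$.
- $n_{\rm test}(k,\varepsilon)$: for a unit vector $w$, distinguish $t_k(w)=0$ from $t_k(w)\ge\varepsilon$.

Next, we record which cumulants are large enough to be useful with about $e^L$ samples.

**Definition 2.2 (Resolution).** Let $\gamma_j=\kappa_{2j}(X)/(2j)!$. For an integer $L\ge2$, set
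$$
J(L)=\{j\in\{2,\dots,L\}:|\gamma_j|\ge e^{-L}\},\qquad H(L)=\sum_{j\in J(L)}\frac1j,\qquad h(L)=\frac{e^{-H(L)}}{\sqrt L}.
$$
We call $h$ the *resolution* of $X$ and write $L^\star(\delta)=\min\{L\ge2:h(L)\le\delta\}$.

The function $H$ is non-decreasing and satisfies $0\le H(L)\le\log L$. Hence
$$
h(L')\le\sqrt{L/L'}\,h(L)\quad(L'\ge L),\qquad \delta^{-2/3}\le L^\star(\delta)\le2\delta^{-2}\quad(\delta<1). \tag{3}
$$

Finally, the upper bound uses a condition on the spacing of the cumulants.

**Definition 2.3 (Regular designs).** The design $X$ is *regular* if there are an integer $g\ge1$ and a number $A\ge1$ such that any $g$ consecutive positive integers include some $j$ with $|\gamma_j|\ge(2j)^{-Aj}$.

Theorem 5.1 will show that every non-Gaussian sub-Gaussian design is regular. Some designs with heavier tails are regular too. For example, standardized Laplace and Poisson variables satisfy the definition with $g=1$.

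## 3 Dimension-free lower bounds

Our first result says that about $e^{cL}$ samples cannot resolve coefficients much smaller than $h(L)$. It applies to all algorithms, including those that use the covariates.

**Theorem 3.1 (The resolution barrier).** Let $\eta\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. There is $c>0$ with the following property. Suppose that the integers $k,L$ and the number $\varepsilon\in(0,1/2]$ satisfy
$$
3\le L\le ck,\qquad \frac{\varepsilon}{\sqrt k}\le\frac{c\,h(L)}{(\log L)^{1/4}}. \tag{4}
$$
Then any algorithm that distinguishes, with probability $9/10$, unit vectors in $\mathbb R^d$ with $w^\downarrow_{k+1}=0$ from those with $w^\downarrow_{2k}\ge\varepsilon/\sqrt k$ needs
$$
n\ge c\min\{e^{cL},\log(d/k)\}.
$$

Vectors of the second kind have $t_k(w)\ge\varepsilon$, so the theorem bears on all three tasks.

The proof is in Appendix B. It uses moment matching, as in Cai and Low (2011) and Wu and Yang (2019), with two differences. First, only the power sums indexed by $\{1\}\cup J(L)$ have to agree. The relevant polynomials therefore have missing powers, which is how $H(L)$ enters. Second, the matched measures must have integer weights, since they count coordinates. Rounding them costs $O(L)$ extra coordinates. To fit these into a unit vector we keep their size at $O(L^{-1/2})$, which gives the other factor in $h(L)$.

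## 4 Dimension-free upper bounds

We now show that the barrier is attained by matching empirical cumulants. Let $X$ be regular. For an integer $m$, define
$$
J^+=\{j\in\{1,\dots,4m\}:|\gamma_j|\ge m^{-8Am}\}.
$$

**Algorithm 1 (Cumulant matching).**

1. For $j\in J^+$, compute the cumulant $\hat\kappa_{2j}$ of the empirical distribution of the labels.
2. Set $\hat p_j=(\hat\kappa_{2j}-\kappa_{2j}(\eta))/\kappa_{2j}(X)$.
3. In a fixed enumeration of the finitely supported rational vectors of norm at most one, take the first $\hat w$ with $|p_j(\hat w)-\hat p_j|<m^{-5m}/2$ for all $j\in J^+$. Set $\hat w=0$ if there is none.

**Theorem 4.1 (Estimation at the resolution of the design).** Let $X$ be regular. There is $C$, depending only on $K,g,A$, such that the following holds for $m\ge C$ and $n\ge e^{Cm\log m}$. With probability at least $9/10$,
$$
\|\hat w^\downarrow-w^\downarrow\|_\infty\le C(\log m)^{3/2}h(m)
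$$
and, for all $k\ge1$,
$$
|t_k(\hat w)-t_k(w)|\le C\sqrt k\,(\log m)^{3/2}h(m).
$$

The proof, in Appendix C, has three steps.

1. We treat coefficients below about $m^{-1/2}$ as a nuisance. A small independent summand affects a cumulant of order $r$ only at $r$-th order, a fact that also underlies the cumulant estimators of Jin et al. (2025). Few coefficients remain, so we can interpolate across the missing cumulants of high order.
2. We use these high orders to remove the large coefficients by a polynomial cutoff.
3. The Mellin transform of the remaining discrepancy nearly vanishes at one point for each $j\in J(m)$. A Blaschke product turns this into the factor $e^{-H(m)}$, as in the Müntz–Jackson theory of Newman (1974).

Combining the two bounds gives our main result, proved in Appendix D.

**Theorem 4.2 (Sample complexity of every regular design).** Let $X$ be regular and $\eta\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. For all sufficiently small $\delta$,
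$$
\frac{c\,L^\star(\delta)}{\sqrt{\log(1/\delta)}}\ \le\ \log n_{\rm sort}(\delta)\ \le\ C\,L^\star(\delta)\log^4(1/\delta). \tag{5}
$$
The same bounds hold for $\log n_{\rm dist}(k,\varepsilon)$ and $\log n_{\rm test}(k,\varepsilon)$ with $\delta=\varepsilon/\sqrt k$, provided that $\varepsilon\le1/6$ and $L^\star(\delta)\le k$. The upper bounds need neither of these two conditions and hold for any known sub-exponential noise.

**Remark 4.1 (The range of $\varepsilon$).** For a regular design, the condition $L^\star(\varepsilon/\sqrt k)\le k$ holds whenever $k$ is large and $\varepsilon\ge k^{-c}$; see (15). In this range, testing sparsity costs as much as estimating every sorted magnitude within $\varepsilon/\sqrt k$, up to logarithmic factors in the exponent.

## 5 The range of possible rates

### 5.1 Gaps between cumulants

Let $X$ have unit variance and be bounded by $B$. Chen et al. (2020, Theorem 6.1) showed that each order $\ell$ is followed by a non-zero cumulant of order at most $(4B)^{O(\ell)}$. The next theorem, proved in Appendix E, shows that the gaps do not grow with $\ell$ at all.

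**Theorem 5.1 (A Marcinkiewicz theorem with bounded gaps).**

1. Every non-Gaussian sub-Gaussian design is regular.
2. If $X$ has variance one and $|X|\le B$, then any $\lceil1300B^2\rceil$ consecutive positive integers include some $j$ with
$$
|\kappa_{2j}(X)|\ge\frac{(2j)!}{(11B)^{2j}}.
$$

In particular, the $k$-th non-zero cumulant has order $O(B^2k)$, in place of a tower of height $k$. The proof writes cumulants as power sums of the zeros of a generating function, a classical device (see, e.g., Michelen and Sahasrabudhe, 2019), and then applies Turán's power sum method.

**Remark 5.1 (Optimality of the gap).** The $r$-point Gauss–Hermite quadrature rule is a distribution on $[-2\sqrt r,2\sqrt r]$ that shares its first $2r-1$ moments with $\mathcal N(0,1)$. Its cumulants of orders $3,\dots,2r-1$ vanish. Thus the gap length $O(B^2)$ cannot be improved.

### 5.2 Which exponents occur

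Fix $\varepsilon\le1/6$ and Gaussian noise. We say that $X$ has *exponent* $\alpha$ if $\log n_{\rm test}(k,\varepsilon)=k^{\alpha+o(1)}$ as $k\to\infty$.

**Theorem 5.2 (The spectrum of exponents).** Let $X$ be regular, with gap parameter $g$.

1. We have $k^{1/3-o(1)}\le\log n_{\rm test}(k,\varepsilon)\le k^{g/(g+2)+o(1)}$.
2. If $H(L)/\log L\to\beta$, then $X$ has exponent $1/(1+2\beta)$, and $\log n_{\rm sort}(\delta)=\delta^{-2/(1+2\beta)+o(1)}$.
3. Every finitely supported design has $\beta=1$ and exponent $1/3$.
4. Every $\alpha\in[1/3,1)$ is the exponent of some symmetric sub-Gaussian design.

The proof is in Appendix F. The Rademacher, uniform, Laplace and Poisson designs have $g=1$, so part 1 already gives their exponent. For designs bounded by $B$, Theorems 4.1 and 5.1 give $\log n_{\rm dist}(k,\varepsilon)\le C(k/\varepsilon^2)^{1-c/B^2}$, where $c$ is absolute and $C$ depends only on $B$ and the noise.

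**Remark 5.2 (An explicit harder design).** Let $\phi$ be the standard normal density and $0<a<1/6$. The density $\phi(x)\bigl(1+a(x^4-6x^2+3)\bigr)$ has moment generating function $e^{t^2/2}(1+at^4)$. Beyond the variance, its non-zero cumulants are those of order divisible by four. Hence $\beta=1/2$, and testing takes $\exp(k^{1/2+o(1)})$ samples.

## 6 Conclusion and future directions

The cost of dimension-free inference about coefficient magnitudes is set by the harmonic sum of the orders of the usable cumulants. Three questions remain. Our bounds differ by logarithmic factors in the exponent. We do not determine the complexity when $\varepsilon$ is so small that $L^\star(\varepsilon/\sqrt k)>k$. Finally, our designs with exponent above $1/3$ are unbounded, and we do not know whether a bounded design can have such an exponent.

# Appendix

## A Preliminaries

We use three published results.

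**Lemma A.1 (Turán–Nazarov inequality; Nazarov, 1994).** Let $\psi(s)=\sum_{i=1}^ra_ie^{\mu_is}$, and let $I'\subseteq I$ be real intervals of positive length. For an absolute constant $C$,
$$
\sup_I|\psi|\le e^{|I|\max_i|\operatorname{Re}\mu_i|}\left(\frac{C|I|}{|I'|}\right)^{r-1}\sup_{I'}|\psi|.
$$

**Lemma A.2 (Turán's second main theorem; Montgomery, 1994, Chapter 5).** If $\omega_1,\dots,\omega_N\in\mathbb C$ and $\max_i|\omega_i|=1$, then for every integer $\ell\ge0$,
$$
\max_{\ell<j\le\ell+N}\Big|\sum_{i=1}^N\omega_i^j\Big|\ge\left(\frac{N}{8e(\ell+N)}\right)^N.
$$

**Lemma A.3 (Müntz distance formula; Borwein and Erdélyi, 1995, Section 4.2).** Let $E\subset[0,\infty)$ be finite, $\mu\in E$ and $\alpha>0$. In $L^2([0,1],x^{\alpha-1}dx)$, the distance from $x^\mu$ to the span of $\{x^\nu:\nu\in E\setminus\{\mu\}\}$ equals
$$
\frac1{\sqrt{2\mu+\alpha}}\prod_{\nu\in E\setminus\{\mu\}}\frac{|\mu-\nu|}{\mu+\nu+\alpha}.
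$$

We also use two standard facts about zeros. A non-zero real exponential sum with $r$ terms has at most $r-1$ real zeros. By Jensen's formula, an entire function $F$ with $F(0)=1$ has at most $\log\max_{|z|=eR}|F(z)|$ zeros in $|z|\le R$.

## B Proof of Theorem 3.1: The resolution barrier

Write $H=H(L)$ and $E=\{0\}\cup\{j-1:j\in J(L)\}$.

### B.1 Two auxiliary lemmas

**Lemma B.1 (Extrapolation with missing powers).** Let $x_*=c_0e^{-2H}/\sqrt{\log L}$ for a sufficiently small absolute constant $c_0$. Every real polynomial $f(x)=\sum_{\mu\in E}f_\mu x^\mu$ satisfies
$$
\max_{[0,1]}|f|\le\tfrac43\max_{[x_*,1]}|f|.
$$

*Proof.* Normalize $\max_{[0,1]}|f|=1$ and take $\alpha=1/\log L\le1$. The norm of $f$ in the space of Lemma A.3 is at most $\sqrt{\log L}$. For $\mu\ge1$, that lemma gives
$$
|f_\mu|\le\sqrt{(2\mu+1)\log L}\prod_{\nu\in E\setminus\{\mu\}}\frac{\mu+\nu+\alpha}{|\mu-\nu|}.
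$$
Every factor is at least one. Including all integers $0\le\nu\le2\mu$ other than $\mu$, we see that the factors with $\nu\le2\mu$ contribute at most $(3\mu+1)!/(\mu!)^3\le C^\mu$.

A factor with $\nu>2\mu$ equals $1+(2\mu+\alpha)/(\nu-\mu)$, and
$$
\frac1{\nu-\mu}\le\frac1{\nu+1}+\frac{2(\mu+1)}{(\nu+1)^2}.
$$
These factors therefore contribute at most $\exp((2\mu+\alpha)(H+2))$. Since $\alpha H\le1$, we obtain $|f_\mu|\le\sqrt{\log L}\,(Ce^{2H})^\mu$ with $C$ absolute.

For small $c_0$, summing over $\mu\ge1$ gives $|f(x)-f(0)|\le1/8$ on $[0,x_*]$. Hence $|f(x)|\le|f(x_*)|+1/4$ on that interval, and so $\max_{[x_*,1]}|f|\ge3/4$. $\square$

The next lemma goes back to Markov (see Krein and Nudelman, 1977).

**Lemma B.2 (Rounding that preserves moments).** For every measurable $u:[0,\Lambda]\to[0,1]$, there is a union $U$ of at most $L+1$ disjoint intervals such that $\int_Ut^i\,dt=\int_0^\Lambda t^iu(t)\,dt$ for $0\le i<L$.

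*Proof.* The vectors $(\int t^iv(t)\,dt)_{i=0}^L$ with $0\le v\le1$ form a compact convex set. Among the functions $v$ that share their first $L$ moments with $u$, choose one that maximizes the last moment. Its moment vector is a boundary point of the set. A supporting hyperplane gives a non-zero polynomial $p$ of degree at most $L$ such that $v$ maximizes $\int pv$. Thus $v=\mathbf 1\{p>0\}$ almost everywhere. $\square$

### B.2 Construction of the two vectors

Set
$$
\Lambda=\frac1{16L},\qquad \tau=x_*\Lambda=\frac{c_0h(L)^2}{16\sqrt{\log L}},\qquad \omega=2\varepsilon^2\le\frac12,\qquad \lambda_0=\frac\omega k.
$$
For small $c$, condition (4) gives $\lambda_0\le\Lambda$, $\ 7\omega/(6\tau)\le k/8$ and $2(L+1)\le k/8$.

By Lemma B.1, evaluation at $\lambda_0$ is a linear functional of norm at most $4/3$ on $\operatorname{span}\{\lambda^\mu:\mu\in E\}\subset C[\tau,\Lambda]$. The Hahn–Banach and Riesz theorems give a signed measure $\nu=\nu_+-\nu_-$ on $[\tau,\Lambda]$, of total variation at most $4/3$, with
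$$
\int\lambda^{j-1}d\nu=\lambda_0^{j-1}\qquad\text{for }j\in\{1\}\cup J(L).
$$
The case $j=1$ shows that $\nu_+$ has mass at most $7/6$ and $\nu_-$ has mass at most $1/6$.

Define $N_\pm(t)=\omega\int_{(t,\Lambda]}\lambda^{-1}d\nu_\pm(\lambda)$. These functions are non-increasing and bounded by $k/8$. By Fubini's theorem,
$$
\int_0^\Lambda jt^{j-1}\bigl(N_+(t)-N_-(t)\bigr)dt=k\lambda_0^j\qquad\text{for }j\in\{1\}\cup J(L). \tag{6}
$$

There are multisets $A_\pm\subset[0,\Lambda]$ of size at most $k/8$ such that $\lfloor N_\pm(t)\rfloor=\#\{a\in A_\pm:a>t\}$ almost everywhere. Apply Lemma B.2 to the fractional part of $N_\pm$. Let $S_\pm$ and $T_\pm$ be the left and right endpoints of the resulting intervals. For $1\le j\le L$,
$$
\int_0^\Lambda jt^{j-1}N_\pm(t)\,dt=\sum_{a\in A_\pm}a^j+\sum_{a\in T_\pm}a^j-\sum_{a\in S_\pm}a^j.
$$
Form the multisets
$$
Y_0=A_+\cup T_+\cup S_-,\qquad Y_1=A_-\cup T_-\cup S_+\cup\{k\text{ copies of }\lambda_0\}.
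$$
By (6), their $j$-th power sums agree for $j\in\{1\}\cup J(L)$. Their sizes are at most $k/4$ and $5k/4$. Their common sum is at most $7\omega/6+2(L+1)\Lambda<1$.

To define $w^{(i)}$, replace each $\lambda\in Y_i$ by the two coordinates $\pm\sqrt{\lambda/2}$. Then append one positive coordinate, the same for both vectors, to make the norm equal to one. Both vectors fit in $\mathbb R^{3k}$. The vector $w^{(0)}$ is $k$-sparse, while $w^{(1)}$ has $2k$ coordinates of magnitude $\varepsilon/\sqrt k$.

### B.3 The label distributions are close

Let $\varphi$ be the characteristic function of $X$. Since $X$ is sub-exponential, there is $C_0\ge1$ such that $\log\varphi$ is analytic for $|t|^2\le1/C_0$ and $|\gamma_j|\le C_0^j$ for all $j$.

The paired coordinates of $w^{(i)}$ contribute a factor
$$
\Pi_i(t)=\prod_{\lambda\in Y_i}\bigl|\varphi(t\sqrt{\lambda/2})\bigr|^2\in[0,1]
$$
to the characteristic function of the label. For real $t$ with $t^2\le1/(C_0\Lambda)$,
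$$
\log\Pi_i(t)=2\sum_{j\ge1}\gamma_j(-t^2/2)^j\sum_{\lambda\in Y_i}\lambda^j.
$$
Each inner sum lies in $[0,\Lambda^{j-1}]$. The terms with $j\in\{1\}\cup J(L)$ agree for $i=0,1$. The other terms with $j\le L$ have $|\gamma_j|<e^{-L}$. Hence, in this range of $t$,
$$
|\Pi_0(t)-\Pi_1(t)|\le|\log\Pi_0(t)-\log\Pi_1(t)|\le\frac2\Lambda(e^{-L}+2^{-L})\le64L\,2^{-L}.
$$

The appended coordinate and the noise multiply both characteristic functions by a common factor of modulus at most $e^{-\sigma^2t^2/2}$. This controls the remaining range $t^2>16L/C_0$. By Plancherel's theorem, the label densities satisfy $\|f_0-f_1\|_2\le Ce^{-c'L}$ for some $c'>0$.

Both densities have second moment $1+\sigma^2$. Taking $R=e^{c'L}$ gives
$$
\|f_0-f_1\|_1\le\sqrt{2R}\,\|f_0-f_1\|_2+\frac{2(1+\sigma^2)}{R^2}\le Ce^{-c'L/2}. \tag{7}
$$

### B.4 The covariates do not help

As in Bao et al. (2025), we hide the support in a random block. Form $M=\lfloor d/(3k)\rfloor$ disjoint blocks of $3k$ coordinates and place $w^{(i)}$ in a uniformly chosen block. Let $P_i$ be the resulting law of the $n$ samples. Let $Q_i$ be the law with the same covariate and label marginals under which the covariates are independent of the labels.

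Then $dP_i/dQ_i=M^{-1}\sum_b\ell_b$, where $\ell_b$ is the likelihood ratio for block $b$. Under $Q_i$, conditionally on the labels, the $\ell_b$ are i.i.d. with mean one. Split each $\ell_b$ at the level $\sqrt M$ and apply the variance bound to the lower part. This gives
$$
\mathbb E_{Q_i}\Big|\frac1M\sum_b\ell_b-1\Big|\le M^{-1/4}+2\,\mathbb E_{Q_i}\bigl[\ell_1\mathbf 1\{\ell_1>\sqrt M\}\bigr].
$$

The quantity $\mathbb E_{Q_i}[\ell_1\log\ell_1]$ is $n$ times the mutual information of a Gaussian channel with unit input variance. It is therefore at most $\frac n2\log(1+\sigma^{-2})$. Since $\ell\log\ell\ge-1/e$, the last expectation in the display is at most $Cn/\log M$. Together with (7), this yields
$$
\mathrm{TV}(P_0,P_1)\le M^{-1/4}+\frac{Cn}{\log M}+Cne^{-c'L/2}.
$$
If $1\le n<c\min\{e^{cL},\log(d/k)\}$ and $c$ is small, the right side is below $1/2$. A successful algorithm requires total variation at least $4/5$. $\square$

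## C Proof of Theorem 4.1: Estimation at the resolution of the design

In this appendix, constants depend only on $K,g,A$, and $m$ is sufficiently large. The set $J^+$ contains $\{1\}\cup J(m)$. It also meets every run of $g$ consecutive integers in $[1,4m]$, because $(2j)^{-Aj}\ge m^{-8Am}$ for $j\le4m$.

### C.1 Reduction to power sums

Since $\|w\|_2\le1$, the label is sub-exponential and $(\mathbb E|y|^r)^{1/r}\le Cr$. By Chebyshev's inequality and a union bound, with probability at least $9/10$ all empirical moments of order at most $8m$ have error at most $\zeta=m^{O(m)}/\sqrt n$.

The cumulant of order $r$ is a sum of at most $r^r$ products of moments. Each product has total order $r$ and a coefficient of size at most $r!$. When $\zeta\le1$, the empirical cumulants therefore have error at most $m^{O(m)}\zeta$.

By (2) and the definition of $J^+$, taking $n\ge e^{Cm\log m}$ gives $|\hat p_j-p_j(w)|<m^{-5m}/2$ for $j\in J^+$. Rational vectors close to $w$ then qualify in step 3 of Algorithm 1. Hence the output satisfies
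$$
|p_j(w)-p_j(\hat w)|\le m^{-5m}\qquad(j\in J^+). \tag{8}
$$

The rest of the argument is deterministic and symmetric in $w$ and $\hat w$. We call the non-zero numbers $w_i^2$ and $\hat w_i^2$ *atoms*. Their total is at most $2$, so at most $2/v$ atoms exceed $v$. For a function $f$ of $\lambda>0$, write
$$
D(f)=\sum_{w_i\ne0}f(w_i^2)-\sum_{\hat w_i\ne0}f(\hat w_i^2).
$$

### C.2 Filling in the missing high orders

**Lemma C.1 (All high power sums are close).** Let $\Lambda_0=(\log m)/m$. There is $C_1$ such that $|D(\lambda^j)|\le(C_1\Lambda_0)^j$ for every integer $j\in[m,3m]$.

*Proof.* Consider
$$
\psi(s)=D\bigl((\lambda/\Lambda_0)^s\mathbf 1\{\lambda>\Lambda_0\}\bigr).
$$
This is a real exponential sum with at most $r=\lfloor2m/\log m\rfloor$ terms, whose exponents lie in $(0,\log m]$. For $s\ge1$, the omitted atoms contribute at most $2/\Lambda_0\le2m$ to $D((\lambda/\Lambda_0)^s)$. Hence (8) gives $|\psi(j)|<3m$ for $j\in J^+$.

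We pass from these points to an interval by counting zeros, following Friedland and Yomdin (2013). Fix an integer $j\in[m,3m]$. The interval $I=[j,j+g(2r+2)]$ lies in $[m,4m]$ and contains at least $2r+2$ points of $J^+$. Each of the functions $\psi\pm3m$ has at most $r$ real zeros. So there are two consecutive points of $J^+\cap I$ between which $|\psi|<3m$ throughout. They are at least one unit apart, and Lemma A.1 gives
$$
|\psi(j)|\le m^{|I|}(C|I|)^r\cdot3m\le e^{Cm}.
$$
Thus $|D(\lambda^j)|\le\Lambda_0^j(e^{Cm}+2m)$. Since $j\ge m$, the claim follows. $\square$

Set $\Lambda=\max\{800C_1,5000\}\,\Lambda_0$, so that $1/m\le\Lambda\le1$, and write $x=\lambda/\Lambda$. Then
$$
|D(x^j)|\le800^{-j}\qquad(m\le j\le3m). \tag{9}
$$

### C.3 Removing the large atoms

**Lemma C.2 (Polynomial cutoff).** There is a polynomial $\chi(x)$ with the following properties.

1. It vanishes at every atom with $x>1$, and $0\le\chi\le1$ on $[0,1]$.
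2. For $0\le x\le1/16$, we have $|1-\chi(x)|\le16x\,2^{-m}$.
3. For integers $0\le j\le m$, we have $|D(x^j(1-\chi))|\le100^{-m}$.

*Proof.* Let $x_1,\dots,x_r$ be the rescaled atoms exceeding one, so that $r\le2/\Lambda\le m$. If $r=0$, take $\chi=1$. Otherwise set $Q(x)=\prod_l(1-x/x_l)$ and expand $1/Q(x)=\sum_iq_ix^i$. The series converges on $[0,1]$, and $0\le q_i\le\binom{i+r-1}{i}$. Define
$$
\chi(x)=Q(x)\sum_{i<m}q_ix^i.
$$
Property 1 is immediate. The polynomial $1-\chi$ involves only degrees in $[m,2m]$. The absolute values of its coefficients sum to at most $2^r\binom{m+r-1}{r}\le8^m$. Hence $|1-\chi(x)|\le(8x)^m$ on $[0,1]$, which gives property 2. Property 3 follows from (9). $\square$

### C.4 A bound on the Mellin transform

Write $H=H(m)$ and $\Phi(s)=D(\lambda\,x^s\chi(x))$.

**Lemma C.3 (Blaschke bound).** If $\operatorname{Re}s=a\ge1$, then
$$
|\Phi(s)|\le3\bigl(e^5|s|e^{-H}\bigr)^{2a}+e^{-m}.
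$$

*Proof.* The function $\Phi$ is entire. By property 1 of Lemma C.2, it is bounded by $2$ on the half-plane $\operatorname{Re}s\ge0$. Let $E=\{j-1:j\in J(m)\}$. By (8) and property 3, $|\Phi(\mu)|\le2\cdot100^{-m}$ for $\mu\in E$.

Set $\mathcal B(s)=\prod_{\mu\in E}\frac{s-\mu}{s+\mu}$, and let $\mathcal B_\mu$ be the same product without the factor for $\mu$. Comparison with the product over all integers up to $m$ gives
$$
|\mathcal B_\mu(\mu)|^{-1}\le\frac{(m+\mu)!}{\mu!\,\mu!\,(m-\mu)!}\le9^m.
$$
Hence the function $R(s)=\sum_{\mu\in E}\Phi(\mu)\mathcal B_\mu(s)/\mathcal B_\mu(\mu)$ is bounded by $e^{-m}$ on the half-plane. It agrees with $\Phi$ on $E$.

The quotient $(\Phi-R)/\mathcal B$ is holomorphic and bounded on the half-plane, and its modulus is at most $3$ on the imaginary axis. The maximum principle for bounded functions gives $|\Phi|\le3|\mathcal B|+e^{-m}$.

It remains to bound $\mathcal B$. Each factor has modulus at most one, and
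$$
\Big|\frac{s-\mu}{s+\mu}\Big|^2=1-\frac{4a\mu}{|s+\mu|^2}\le\exp\Big(-4a\Big(\frac1\mu-\frac{2|s|}{\mu^2}\Big)\Big).
$$
Use this estimate for $\mu>|s|$. We have $\sum_{\mu\in E}1/\mu\ge H$, $\ \sum_{\mu\le|s|}1/\mu\le1+\log|s|$ and $\sum_{\mu>|s|}\mu^{-2}\le2/|s|$. Therefore $|\mathcal B(s)|\le\exp(-2a(H-\log|s|-5))$. $\square$

### C.5 Comparing the vectors at a random threshold

Define
$$
a=\lceil4\log m\rceil,\qquad q=2a+2,\qquad b=2e^7q\sqrt\Lambda\,e^{-H}.
$$
Then $m^{-3/2}\le b\le C(\log m)^{3/2}h(m)$.

**Lemma C.4 (Key lemma; random thresholds).** For every $u\ge b$, there is a random variable $V\in[u^2,(u+b)^2]$ such that
$$
\bigl|\mathbb E\,D(\mathbf 1\{\lambda>V\})\bigr|\le m^{-4},\qquad\bigl|\mathbb E\,D((\lambda-V)_+)\bigr|\le m^{-4}.
$$

*Proof.* **Case 1: $u+b\le\sqrt\Lambda/4$.** Put $\tau=\log(1+b/u)\in[b/(2u),\log2]$ and $v=u(u+b)$. Let $\xi$ be a sum of $q$ independent variables, each uniform on $[-\tau/q,\tau/q]$. Then $V=ve^\xi$ lies in the required interval.

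Let $\Psi(s)=\mathbb Ee^{-s\xi}$ and $S=q/\tau$. Since $|\sinh z/z|\le e^{|\operatorname{Re}z|}\min\{1,1/|z|\}$, we have
$$
|\Psi(s)|\le2^{\operatorname{Re}s}\min\{1,S/|s|\}^q\qquad(\operatorname{Re}s\ge0).
$$
Mellin inversion gives the absolutely convergent representations
$$
G_0(\lambda):=\mathbb P(\lambda>V)=\frac1{2\pi i}\int_{\operatorname{Re}s=a}\Big(\frac\lambda v\Big)^{s+1}\frac{\Psi(s+1)}{s+1}\,ds,
$$
$$
G_1(\lambda):=\mathbb E(\lambda-V)_+=\frac1{2\pi i}\int_{\operatorname{Re}s=a}\lambda\Big(\frac\lambda v\Big)^{s}\frac{\Psi(s)}{s(s+1)}\,ds.
$$
Multiply by $\chi$ and apply $D$. Since $v\le1$ and $|s+1|\ge|s|\ge1$, both choices $G\in\{G_0,G_1\}$ satisfy
$$
|D(\chi G)|\le\frac{2^{a+1}}v\Big(\frac\Lambda v\Big)^a\int_{\operatorname{Re}s=a}|\Phi(s)|\min\{1,S/|s|\}^{2a+2}\,|ds|.
$$
Now apply Lemma C.3, together with $\int\min\{1,S/|s|\}^2|ds|\le4S$. We obtain
$$
|D(\chi G)|\le\frac{2^{a+3}S}v\Big[3\Big(e^5Se^{-H}\sqrt{\Lambda/v}\Big)^{2a}+e^{-m}(\Lambda/v)^a\Big]. \tag{10}
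$$
We have $S\le2qu/b$ and $v\ge u^2$. By the choice of $b$, it follows that $e^5Se^{-H}\sqrt{\Lambda/v}\le e^{-2}$. Moreover, $S\le m^2$ and $1/v\le m^3$. So (10) is at most
$$
24m^5e^{-3a}+8m^5e^{-m}(2m^3)^a=O(m^{-7}).
$$

To remove $\chi$, note that $V\le\Lambda/16$. For $x>1/16$, the function $G$ therefore equals an affine function $G_\infty$, namely $1$ or $\Lambda x-\mathbb EV$. Also $|G-G_\infty|\le1$ everywhere. Property 3 of Lemma C.2 applies to $G_\infty$, and property 2 applies on the support of $G-G_\infty$. Since the rescaled atoms sum to at most $2m$,
$$
|D((1-\chi)G)|\le2\cdot100^{-m}+32m\,2^{-m}.
$$
This completes the first case.

**Case 2: $u+b>\sqrt\Lambda/4$.** If $u\ge1$, take $V=u^2$, which no atom exceeds. Otherwise consider the interval $[(u+b/2)^2,(u+b)^2]$. It lies in $[\Lambda/64,4]$ and has length at least $b^2\ge m^{-3}$. Fewer than $m$ atoms lie in it. Hence it contains a point $v$ at distance at least $m^{-4}/2$ from every atom. We take $V=v$.

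In the variable $z=\lambda/v$, every atom satisfies $|z-1|\ge m^{-5}$ and $z\le m$, and the atoms sum to at most $2m$. Let $z_1,\dots,z_r$ be the distinct atoms exceeding $1/2$. Then
$$
r\le\frac{256}{\Lambda}\le\frac{256\,m}{5000\log m}.
$$
Fix $\nu\in\{0,1\}$. Let $P$ be the polynomial of degree less than $r$ that interpolates $z^{\nu-m}\mathbf 1\{z>1\}$ at these nodes, with $P=0$ if $r=0$.

Let $\Gamma$ be the circle with diameter $[1,m+1]$. It encloses exactly the nodes above one and stays at distance at least $m^{-5}$ from all nodes. The divided difference on the first $l$ nodes equals
$$
\frac1{2\pi i}\oint_\Gamma\frac{z^{\nu-m}}{(z-z_1)\cdots(z-z_l)}\,dz,
$$
so its modulus is at most $m^{5l+1}$. By Newton's interpolation formula, the absolute values of the coefficients of $P$ sum to at most
$$
\sum_{l=1}^rm^{5l+1}(1+m)^{l-1}\le m^{7r}\le(3/2)^m.
$$

By (9), $|D(z^j)|\le(64/800)^j\le2^{-m}$ for $m\le j\le2m$. Thus $|D(z^mP)|\le(3/4)^m$. The polynomial $z^mP$ equals $z^\nu\mathbf 1\{z>1\}$ at the atoms above $1/2$. At the other atoms its modulus is at most $2z(3/4)^m$. Consequently,
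$$
|D(z^\nu\mathbf 1\{z>1\})|\le(4m+1)(3/4)^m.
$$
Since $(\lambda-v)_+=v(z-1)\mathbf 1\{z>1\}$ and $v\le4$, both claims follow. $\square$

### C.6 Completing the proof

**Sorted magnitudes.** Suppose that $w_i^\downarrow>\hat w_i^\downarrow+2b$ for some $i$. Apply Lemma C.4 with $u=\hat w_i^\downarrow+b$. For every value of $V$, at least $i$ squared entries of $w$ exceed $V$, and at most $i-1$ squared entries of $\hat w$ do. Hence $D(\mathbf 1\{\lambda>V\})\ge1$, a contradiction. By symmetry, $\|\hat w^\downarrow-w^\downarrow\|_\infty\le2b$.

**Distance to sparsity.** Let $T=t_k(w)^2$, $\hat T=t_k(\hat w)^2$ and $U=w_k^\downarrow$. We have $\min\{\lambda,V\}=\lambda-(\lambda-V)_+$ and $1\in J^+$. By (8), any threshold $V$ from Lemma C.4 therefore satisfies
$$
\mathbb E\sum_i\min\{w_i^2,V\}\le\mathbb E\sum_i\min\{\hat w_i^2,V\}+b^2\le k\,\mathbb EV+\hat T+b^2. \tag{11}
$$
First take $u=U+b$. The left side of (11) is at least $kU^2+T$, and $V\le(U+2b)^2$. This gives
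$$
T-\hat T\le4kUb+5kb^2. \tag{12}
$$
If $U\ge2b$, we may also take $u=U-b$. Then $(1-2b/U)U^2\le V\le U^2$, so the left side of (11) is at least $k\,\mathbb EV+(1-2b/U)T$. This gives
$$
T-\hat T\le2bT/U+b^2. \tag{13}
$$

We claim that $\sqrt T-\sqrt{\hat T}\le7b\sqrt k$. This is trivial unless $\sqrt T>2b\sqrt k$. In that case, use (12) if $U\le\sqrt{T/k}$ and (13) otherwise. Either way $T-\hat T\le7b\sqrt{kT}$, which proves the claim. The reverse inequality follows by symmetry. $\square$

## D Proof of Theorem 4.2: Sample complexity of every regular design

Write $L^\star=L^\star(\delta)$ and $\ell=\log(1/\delta)$.

**Upper bounds.** Take $m=\lceil C'\ell^3\rceil L^\star$ for a large constant $C'$. For small $\delta$, (3) gives $\log m\le3\ell$ and $h(m)\le\delta/\sqrt{C'\ell^3}$. The two errors in Theorem 4.1 are then at most $\delta/3$ and $\sqrt k\,\delta/3=\varepsilon/3$. This solves all three tasks with $\log n=O(m\log m)=O(L^\star\ell^4)$.

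**Lower bounds.** Take $L=\lfloor c'L^\star/\sqrt\ell\rfloor$ for a small constant $c'$. By (3), $L\to\infty$ as $\delta\to0$. Minimality gives $h(L^\star-1)>\delta$, so (3) yields $h(L)\ge(2c')^{-1/2}\ell^{1/4}\delta$. For small $c'$, the right side of the second condition in (4) is therefore at least $4\delta$.

For testing and distance estimation, apply Theorem 3.1 with $3\varepsilon$ in place of $\varepsilon$. The first condition in (4) follows from $L^\star\le k$. An algorithm for either task distinguishes $t_k(w)=0$ from $t_k(w)\ge3\varepsilon$.

For sorted magnitudes, apply Theorem 3.1 with $\varepsilon=1/2$ and $k=\lfloor(6\delta)^{-2}\rfloor$. Then $3\delta\le\varepsilon/\sqrt k\le4\delta$, and the first condition in (4) follows from $L^\star\le2\delta^{-2}$. An estimate of $w^\downarrow_{k+1}$ within $\delta$ separates the two cases.

In each case, letting $d\to\infty$ gives $n\ge ce^{cL}$. $\square$

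## E Proof of Theorem 5.1: A Marcinkiewicz theorem with bounded gaps

Let $M(t)=\mathbb Ee^{tX}$ and $F(z)=M(\sqrt z)M(-\sqrt z)$. For sub-Gaussian $X$, the function $F$ is entire and $|F(z)|\le e^{C|z|}$. Near the origin, $\log F(z)=2\sum_j\gamma_jz^j$.

If $M$ had no zeros, Hadamard's factorization theorem would make it the exponential of a quadratic, and $X$ would be Gaussian. So $F$ has zeros $z_1,z_2,\dots$, listed with multiplicity in order of modulus. Put $\rho=|z_1|$. Hadamard's theorem for $F$ gives
$$
2j\gamma_j=-\sum_lz_l^{-j}\qquad(j\ge2). \tag{14}
$$

**Part 1.** By Jensen's formula, there is $N_0$ such that $F$ has at most $N_0t$ zeros in $|z|\le t\rho$ for every $t\ge1$. Let $\omega_l=\rho/z_l$. Then $\max_l|\omega_l|=1$ and
$$
\sum_l|\omega_l|^2=\int_0^12u\,\#\{l:|\omega_l|\ge u\}\,du\le2N_0.
$$
Let $N=\lceil eN_0\rceil$, and pad the list $(\omega_l)$ with zeros if it has fewer than $N$ entries. For $l>N$ we have $|\omega_l|<1/e$.

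Fix an integer $\ell\ge20N$. By Lemma A.2, some $j\in(\ell,\ell+N]$ satisfies
$$
\Big|\sum_{l\le N}\omega_l^j\Big|\ge\exp\bigl(-N\log(8e(1+\ell/N))\bigr)\ge e^{-\ell/2}.
$$
The remaining terms contribute at most $2N_0e^{2-j}\le2Ne^{-\ell}\le e^{-\ell/2}/2$. By (14),
$$
|\gamma_j|\ge\frac{\rho^{-j}e^{-j/2}}{4j}\ge(e\rho)^{-j}.
$$
The last $N$ members of any run of $21N$ consecutive positive integers form such a window $(\ell,\ell+N]$. Hence $X$ is regular, with $g=21N$ and $A=\max\{1,\log_2(e\rho)\}$.

**Part 2.** If $|X|\le B$, then $|F(z)|\le e^{2B\sqrt{|z|}}$. So $F$ has at most $2B\sqrt{eR}$ zeros in $|z|\le R$. Its order is below one, and (14) therefore also holds for $j=1$. Since $2\gamma_1=\operatorname{Var}X=1$,
$$
1\le\sum_l|z_l|^{-1}\le\int_\rho^\infty\frac{2B\sqrt{eR}}{R^2}\,dR=4B\sqrt{e/\rho}.
$$
Thus $e\rho\le16e^2B^2\le(11B)^2$. We may take $N_0=2B\sqrt{e\rho}\le8eB^2$ in part 1. Since $B\ge1$, this gives $21N\le1300B^2$. $\square$

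## F Proof of Theorem 5.2: The spectrum of exponents

**Parts 1 and 2.** For large $L$, every $j\in[2,L/\log^2L]$ with $|\gamma_j|\ge(2j)^{-Aj}$ belongs to $J(L)$. Regularity therefore gives
$$
H(L)\ge(1/g-o(1))\log L,\qquad L^\star(\delta)\le\delta^{-2g/(g+2)-o(1)}. \tag{15}
$$
In particular, $L^\star(\varepsilon/\sqrt k)\le k$ for fixed $\varepsilon$ and large $k$. Part 1 follows from (3), (15) and Theorem 4.2.

If $H(L)/\log L\to\beta$, then $h(L)=L^{-1/2-\beta+o(1)}$. Hence $L^\star(\delta)=\delta^{-2/(1+2\beta)+o(1)}$, which gives part 2.

**Part 3.** We use the notation of Appendix E. The function $F$ has order below one. It is non-constant and bounded on the negative axis, so it is not a polynomial. It therefore has infinitely many zeros.

The zeros of $M$ lie in a vertical strip, because an extreme support point of $X$ dominates $M(t)$ when $|\operatorname{Re}t|$ is large. Hence $\theta_l=\arg(-z_l)\to0$.

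Let $\rho_1<\rho_2<\cdots$ be the distinct moduli of the zeros, and set $u_s(j)=\sum_{|z_l|=\rho_s}e^{-ij\theta_l}$. By (14),
$$
2j|\gamma_j|=\Big|\sum_s\rho_s^{-j}u_s(j)\Big|. \tag{16}
$$
Fix $\theta>0$, and choose $S$ such that $|\theta_l|\le\theta$ whenever $|z_l|=\rho_S$. We discard two sets of integers.

First, $u_S$ extends to an entire function with $|u_S(t)|\le u_S(0)e^{\theta|t|}$. By Jensen's formula, the positive integers $j$ with $u_S(j)=0$ have upper density at most $e\theta$.

Second, the vectors $(e^{-ij\theta_l})_{|z_l|\le\rho_S}$, for $j=1,2,\dots$, are equidistributed in a closed subgroup of a torus. This subgroup is a finite union of cosets of a subtorus. On each coset, $u_s$ is given by a trigonometric polynomial, which either vanishes identically or has a zero set of measure zero. On cosets of the second kind, the measure of the closed set $\{|u_s|\le\zeta\}$ tends to zero with $\zeta$. Hence, for small $\zeta>0$, the integers $j$ with $0<|u_s(j)|\le\zeta$ for some $s\le S$ have upper density at most $\theta$.

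For each remaining $j$, the first non-zero term in (16) has an index $s\le S$ and modulus at least $\zeta\rho_s^{-j}$. The later terms sum to $O(\rho_{s+1}^{-j})$. Thus $|\gamma_j|\ge e^{-C_\theta j}$ on a set of lower density at least $1-4\theta$. The elements of this set in $[2,L/C_\theta]$ belong to $J(L)$, where we take $C_\theta\ge1$. It follows that $H(L)\ge(1-4\theta-o(1))\log L$. Letting $\theta\to0$ gives $\beta=1$.

**Part 4.** The Rademacher design has exponent $1/3$. By part 2, it remains to realize every $\beta\in(0,1)$.

Let $p$ be an odd prime. The Hermite polynomial $\mathrm{He}_{2p}$ is bounded below. For a sufficiently small $a_p\in(0,1/p!]$, the function $\phi(x)(1+a_p\mathrm{He}_{2p}(x))$ is therefore a symmetric probability density. A variable $X_p$ with this density has variance one and
$$
\mathbb Ee^{tX_p}=e^{t^2/2}(1+a_pt^{2p})\le e^{3t^2/2}.
$$
For $j\ge2$, we have $\gamma_j(X_p)=(-1)^{l-1}a_p^l/l$ if $j=pl$, and $\gamma_j(X_p)=0$ if $p\nmid j$.

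The numbers $-\log(1-1/p)$ tend to zero and have a divergent sum over the primes. We can therefore choose odd primes $p_1<p_2<\cdots$ with $\prod_i(1-1/p_i)=1-\beta$. In particular, $\sum_i1/p_i<\infty$. With independent summands, set
$$
X=\sum_{i\ge1}2^{-i/2}X_{p_i}.
$$
This variable is symmetric and sub-Gaussian, with variance one. Moreover, $\gamma_j(X)=\sum_i2^{-ij}\gamma_j(X_{p_i})$. Since the primes are odd, every non-zero term has sign $(-1)^{j-1}$, so there is no cancellation.

Fix $S$. The integers divisible by one of $p_1,\dots,p_S$ form a periodic set of density $\beta_S=1-\prod_{i\le S}(1-1/p_i)$. On this set, $|\gamma_j(X)|\ge e^{-C_Sj}$. Every other $j\ge2$ with $\gamma_j(X)\ne0$ is divisible by some $p_i$ with $i>S$. Therefore
$$
\beta_S\log L-O_S(1)\le H(L)\le\beta_S\log L+O_S(1)+(1+\log L)\sum_{i>S}\frac1{p_i}.
$$
Divide by $\log L$, let $L\to\infty$, and then let $S\to\infty$. This gives $H(L)/\log L\to\beta$. The design is regular by Theorem 5.1, so its exponent is $1/(1+2\beta)$. $\square$
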